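# Difference vectors for inconsistent systems of variational inequalities in Hilbert and Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cyclic systems of variational inequalities that may have no solution. In a Hilbert space we prove that the steps of the method of cyclic projections onto any finitely many nonempty closed convex sets converge in norm, even when there is no cycle and the iterates tend to infinity. Their limits are the difference vectors of the geometry conjecture. The steps also converge for the cyclic gradient method, when the convex functions have a sum that is bounded below and gradients with Lipschitz constant less than 2, and for the associated viscosity algorithm with slowly varying parameters.

For sunny nonexpansive retractions of $\ell_2(X)$, with $X$ smooth and strictly convex, the steps are always bounded if and only if $X$ is 2-uniformly smooth and 2-uniformly convex. They then converge for affine sets. In every infinite-dimensional $L_p$ with $1<p<\infty$, $p\ne2$, they can tend to infinity for two affine subspaces at distance zero. For solvable systems, we extend the formula of the geometry conjecture to strictly convex $q$-uniformly smooth spaces.

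**MSC:** 47H09; 47J25; 46B20; 90C25

**Keywords:** variational inequality; cyclic projections; difference vector; viscosity algorithm; sunny nonexpansive retraction

## 1 Introduction

All Banach spaces below are real and nonzero, $H$ is a Hilbert space, and $F(T)$ is the fixed point set of $T$. If $X$ is smooth and $r>1$, then $J_rx$ is the unique functional with $\langle x,J_rx\rangle=\|x\|^r$ and $\|J_rx\|=\|x\|^{r-1}$. We write $J=J_2$.

A nonempty closed convex set $C\subset X$ will be called a *retract* if there is a sunny nonexpansive retraction $Q$ of $X$ onto $C$. In a smooth space, $Qx$ is then the only point of $C$ satisfying
$$\langle x-Qx,J(c-Qx)\rangle\le0,\qquad\forall c\in C \tag{1.1}$$
(see [1]). In $H$, every nonempty closed convex set is a retract and $Q$ is the metric projection $P_C$. In a $q$-uniformly smooth space, an operator $A$ is *$\nu$-inverse-strongly accretive*, where $\nu>0$, if
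$$\langle Ax-Ay,J_q(x-y)\rangle\ge\nu\|Ax-Ay\|^q .$$

Let $C_1,\dots,C_m$ be retracts with retractions $Q_i$, put $C_0=C_m$, and let $A_i:C_{i-1}\to X$. We consider the problem of finding $z_i\in C_i$, with $z_0=z_m$, such that
$$\langle\lambda_iA_iz_{i-1}+z_i-z_{i-1},J(c-z_i)\rangle\ge0,\qquad\forall c\in C_i,\quad i=1,\dots,m. \tag{1.2}$$
The case $m=2$, $C_1=C_2$ was studied by Ceng *et al.* [2] in Hilbert spaces, and by Yao *et al.* [3] and Cai [4] in Banach spaces. Cai proved strong convergence in $q$-uniformly smooth spaces for the viscosity algorithm
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nWx_n. \tag{1.3}$$
Here $f$ is a contraction and $W$ is the composition of the mappings $Q_i(I-\lambda_iA_i)$, possibly followed by a relaxed strict pseudocontraction. All these theorems assume that a solution exists. We ask what the iterations compute when it does not.

Given mappings $T_1,\dots,T_m$, put $W=T_m\cdots T_1$. The *sweep* from $x$ is $u_0=x$, $u_i=T_iu_{i-1}$, and its vector of *steps* is
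$$D(x)=(u_1-u_0,\dots,u_m-u_{m-1})\in X^m .$$
We give $X^m$ the $\ell_2$ norm. A sweep with $u_m=u_0$ is a *cycle*. By (1.1), the solutions of (1.2) are the cycles of the mappings $Q_i(I-\lambda_iA_i)$.

The basic case is $T_i=P_{C_i}$ in $H$. Bauschke *et al.* [5] showed that if cycles exist, then they all have the same steps $d=(d_1,\dots,d_m)$, the *difference vectors*, and $D(W^nx)\to d$. Otherwise $\|W^nx\|\to\infty$. Their *geometry conjecture* asked for difference vectors in this second case too, such that
$$F(W)=\bigcap_{i=1}^m(C_i-s_i),\qquad s_i=d_1+\dots+d_i. \tag{1.4}$$
Alwadani *et al.* [6] proved it by constructing $d$ through duality; see also [7, 8].

It remains to decide whether the iteration finds these vectors. It does when $m=2$ [9]; see [10] for two resolvents. For general $m$, Bauschke [11] proved that the *sum* of the steps tends to zero, and this was quantified and extended in [12–14]. We know of no earlier proof that the steps themselves converge for $m\ge3$ arbitrary closed convex sets.

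In this paper we prove that they always do (Theorem 4.1). This follows from a quantitative theorem for cyclic gradient steps with Lipschitz constant less than 2, when the sum of the convex functions is bounded below (Theorem 3.1). The same limit is obtained along (1.3) if the parameters vary slowly (Theorem 3.2).

We then turn to Banach spaces. Among smooth and strictly convex spaces $X$, we determine those for which cyclic retractions in $\ell_2(X)$ always have bounded steps (Theorem 3.5). Boundedness fails in infinite-dimensional $L_p$, $1<p<\infty$, $p\neq2$ (Theorem 3.6). When a cycle exists, however, (1.4) survives in every strictly convex $q$-uniformly smooth space (Theorem 3.7).

## 2 Preliminaries

A Banach space is $q$-uniformly smooth if its modulus of smoothness is $O(t^q)$. It is 2-uniformly convex if its modulus of convexity is at least $c\varepsilon^2$ for some $c>0$. In a smooth and strictly convex space,
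$$\|z\|\le\|w\|\ \text{ and }\ \langle z,Jw\rangle\ge\|w\|^2\quad\Longrightarrow\quad z=w. \tag{2.1}$$

For a closed affine subspace $c+U$, condition (1.1) says that $Ju$ annihilates $x-Qx$ for every $u\in U$. This is a linear condition. Hence $c+U$ is a retract exactly when $U$ is the range of a contractive linear projection $P$, and then $Qx=c+P(x-c)$. In particular every line is a retract, with $Px=\langle x,Ja\rangle a/\|a\|^2$ for $U=\mathbb Ra$.

The first four lemmas are known.

**Lemma 2.1** ([15]) *Let $\phi:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and let $\phi^*$ be its conjugate. Then $\phi^*-\frac1{2L}\|\cdot\|^2$ is convex, and*
$$\phi(y)\ge\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac1{2L}\|\nabla\phi(x)-\nabla\phi(y)\|^2 .$$
*If $\phi\ge0$, then $\|\nabla\phi\|^2\le2L\phi$. For continuous convex functions $\phi_i:H\to\mathbb R$ and points $t_i\in H$,*
$$\inf_{y\in H}\sum_{i=1}^m\phi_i(y+t_i)=-\min\Big\{\sum_{i=1}^m\big(\phi_i^*(-e_i)+\langle e_i,t_i\rangle\big):\ \sum_{i=1}^m e_i=0\Big\}. \tag{2.2}$$

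**Lemma 2.2** (Lions–Stampacchia; see [16]) *Let $B$ be a bounded coercive bilinear form on a Hilbert space $Y$, and let $h$ be proper, convex and lower semicontinuous on $Y$. Then there is $d\in\operatorname{dom}h$ with $B(d,e-d)+h(e)-h(d)\ge0$ for all $e\in Y$.*

**Lemma 2.3** (see [17]) *Let $t_n,c_n\ge0$, $\varepsilon_n\in(0,1)$ and $\sum\varepsilon_n=\infty$. If $t_{n+1}\le(1-\varepsilon_n)t_n+\varepsilon_nc_n$ for large $n$, then $\limsup t_n\le\limsup c_n$.*

**Lemma 2.4** ([18]; [4, Lemma 2.9]) *Let $X$ be smooth.*

(a) *$X$ is 2-uniformly smooth and 2-uniformly convex if and only if there are $\kappa,\Lambda>0$ such that, for all $x,y$,*
$$\|Jx-Jy\|\le\Lambda\|x-y\|,\qquad\langle x-y,Jx-Jy\rangle\ge\kappa\|x-y\|^2. \tag{2.3}$$
*In that case*
$$2\langle w-v,Jw\rangle\ge\|w\|^2-\|v\|^2+\kappa\|w-v\|^2. \tag{2.4}$$

(b) *If $X$ is $q$-uniformly smooth, there is $K_q>0$ such that every $\nu$-inverse-strongly accretive $A$ satisfies, for $\lambda>0$,*
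$$\|(I-\lambda A)x-(I-\lambda A)y\|^q\le\|x-y\|^q-\lambda(q\nu-K_q\lambda^{q-1})\|Ax-Ay\|^q .$$

In Hilbert spaces we work under the following hypothesis.

**(H)** The functions $\phi_1,\dots,\phi_m:H\to\mathbb R$ are convex, their gradients are $L$-Lipschitz with $0<L<2$, and $\sum_i\phi_i$ is bounded below. We put $T_i=I-\nabla\phi_i$ and $\theta=1-L/2$.

Let $Y=\{d\in H^m:\sum_id_i=0\}$. For $d\in Y$, put $s_0=0$, $s_i=d_1+\dots+d_i$, and
$$\psi_i(y)=\phi_i(y+s_{i-1})+\phi_i^*(-d_i)+\langle d_i,y+s_{i-1}\rangle,\qquad G_d=\sum_{i=1}^m\psi_i .$$
By the Fenchel–Young inequality, $0\le\psi_i\le\infty$. The next lemma is a variant of the dual constructions in [6, 7].

**Lemma 2.5** *Under* (H), *there is $d\in Y$ with $\inf G_d=0$.*

*Proof* Put $\Phi(e)=\sum_i\phi_i^*(-e_i)$. By (2.2) with $t_i=0$, the function $\Phi$ is finite somewhere on $Y$. Thus $h=\Phi-\frac1{2L}\|\cdot\|^2$ is proper, convex and lower semicontinuous on $Y$. The form
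$$B(d,e)=\frac1L\sum_i\langle d_i,e_i\rangle+\sum_{j<i}\langle d_j,e_i\rangle$$
satisfies $B(e,e)=(\frac1L-\frac12)\|e\|^2$ on $Y$. Take $d$ from Lemma 2.2. For $e\in Y$,
$$\Phi(e)-\Phi(d)\ge h(e)-h(d)+\tfrac1L\langle d,e-d\rangle\ge-\sum_i\langle s_{i-1},e_i-d_i\rangle .$$
So $d$ attains the minimum in (2.2) for $t_i=s_{i-1}$. Since $\sum_id_i=0$, this says that $\inf G_d=0$. ∎

**Lemma 2.6** *Assume* (H), *and let $d\in Y$ satisfy $\inf G_d=0$. For the sweep $(u_i)$ from $x$, put $E(x)=\sum_i\psi_i(u_{i-1}-s_{i-1})$. Then, for all $x,y\in H$,*
$$\|D(x)-d\|^2\le4E(x), \tag{2.5}$$
$$2\theta E(x)\le\|x-y\|^2-\|Wx-y\|^2+\tfrac2\theta G_d(y), \tag{2.6}$$
$$\theta\|D(x)-D(y)\|^2\le\|x-y\|^2-\|Wx-Wy\|^2, \tag{2.7}$$
$$E(Wx)+\|W^2x-Wx\|^2\le E(x)+2m\sqrt{E(Wx)}\,\|D(Wx)-D(x)\|. \tag{2.8}$$

*Proof* Each $\psi_i$ is finite, nonnegative and convex, with an $L$-Lipschitz gradient. Put $y_i=u_i-s_i$ and $r_i=\nabla\psi_i(y_{i-1})$. Then
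$$y_0=x,\qquad y_m=Wx,\qquad y_i=y_{i-1}-r_i,\qquad (r_i)_i=d-D(x).$$
Lemma 2.1 gives $\|r_i\|^2\le2L\psi_i(y_{i-1})$, and (2.5) follows.

Put $g_i=\nabla\psi_i(y)$. We have $\|r_i-g_i\|^2\ge(1-\theta)\|r_i\|^2-(\theta^{-1}-1)\|g_i\|^2$ and $(1-\theta)/L=1/2$. By Lemma 2.1,
$$\begin{aligned}
\|y_i-y\|^2-\|y_{i-1}-y\|^2
&\le2\psi_i(y)-2\psi_i(y_{i-1})-\tfrac1L\|r_i-g_i\|^2+\|r_i\|^2\\
&\le2\psi_i(y)-2\psi_i(y_{i-1})+\tfrac12\|r_i\|^2+\tfrac1L(\theta^{-1}-1)\|g_i\|^2\\
&\le\tfrac2\theta\psi_i(y)-2\theta\psi_i(y_{i-1}).
\end{aligned}$$
Summing over $i$ gives (2.6).

Adding two copies of the inequality in Lemma 2.1 shows that
$$\|T_ix-T_iy\|^2\le\|x-y\|^2-(2/L-1)\|\nabla\phi_i(x)-\nabla\phi_i(y)\|^2 .$$
Since $2/L-1\ge\theta$, summation along two sweeps gives (2.7).

Finally, let primes refer to the sweep from $Wx$, and put $v_i=y_i'-y_i$. Then
$$v_m=W^2x-Wx=-\sum_ir_i',\qquad v_{i-1}=v_m+\sum_{j\ge i}(r_j'-r_j).$$
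By convexity and the Cauchy–Schwarz inequality,
$$E(Wx)-E(x)\le\sum_i\langle r_i',v_{i-1}\rangle\le-\|v_m\|^2+m\|r'\|\,\|r'-r\| .$$
Together with (2.5), this is (2.8). ∎

The next lemma is immediate in $H$, where $J$ is linear. In a Banach space our proof relies on the retraction.

**Lemma 2.7** *Let $X$ be uniformly smooth and strictly convex, and let $C$ be a retract with retraction $Q$. If $Q(z+e)=z$, $z+w\in C$ and $\langle e,Jw\rangle=0$, then $Q(z+w+e)=z+w$.*

*Proof* We may assume that $z=0$. By (1.1), $Q(se)=0$ for all $s\ge0$. Fix $s>0$ and put $v_t=t^{-1}Q(tw+tse)$ for $0<t\le1$. For $c\in C$ we have $tc\in C$, so nonexpansiveness gives
$$\|v_t\|\le\|w\|,\qquad\|v_t-c\|\le\|w+se-c\|. \tag{2.9}$$
Testing (1.1) with the point $w$ gives $\langle w+se-v_t,J(w-tv_t)\rangle\le0$.

The space $X$ is reflexive and $J$ is norm continuous. Let $v$ be a weak cluster point of $v_t$ as $t\to0$. Then $\|v\|\le\|w\|$ and $\langle v,Jw\rangle\ge\|w\|^2$, so $v=w$ by (2.1). Now (2.9) yields $\|w-c\|\le\|w-c+se\|$ for every $s>0$. Differentiating the square of the right side at $s=0$, we obtain $\langle e,J(c-w)\rangle\le0$ for all $c\in C$. Hence $Q(w+e)=w$. ∎

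For distinct points $x,y$ of a smooth and strictly convex space, put
$$R_r(x,y)=\frac{\|x-y\|\,\|J_rx-J_ry\|}{\langle x-y,J_rx-J_ry\rangle}.$$
Boundedness of this ratio is the $\delta$-monotonicity of $J_r$ in the sense of [19].

**Lemma 2.8** *Let $V$ be smooth and strictly convex, $r>1$, and $Z=V\oplus_r\mathbb R$. For distinct $x,y\in V$ and $M>0$, put $a=(x,M)$ and $b=(y,M)$. For $g\in Z$, the second step of the alternating retractions onto $\mathbb Ra$ and $g+\mathbb Rb$ converges to a vector $\delta(g)$. This vector is linear in $g$, and*
$$\liminf_{M\to\infty}\ \sup_{\|g\|\le1}\|\delta(g)\|\ge R_r(x,y)-1 .$$

*Proof* The vectors $a,b$ are independent. The mapping $W$ acts on $g+\mathbb Rb$ as an affine map with slope $\langle b,Ja\rangle\langle a,Jb\rangle/(\|a\|\|b\|)^2$. By strict convexity, this has modulus less than 1. The sweeps therefore converge to a unique cycle, which is linear in $g$.

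The second step $\delta(g)$ of this cycle lies in $g+\operatorname{span}\{a,b\}$. It is annihilated by $Ja$ and $Jb$, hence by $\xi=J_ra-J_rb=(J_rx-J_ry,0)$.

Put $K=1+\sup_{\|g\|\le1}\|\delta(g)\|$. For $\|g\|\le1$, write $g-\delta(g)=\sigma(a-b)+\tau b$. Its two coordinates give
$$|\tau|\le K/M,\qquad|\sigma|\,\|x-y\|\le K(1+\|y\|/M).$$
Since $\langle g,\xi\rangle=\sigma\langle x-y,J_rx-J_ry\rangle+\tau\langle y,J_rx-J_ry\rangle$, taking the supremum over $g$ gives
$$\|J_rx-J_ry\|\le K\Big(\frac{\langle x-y,J_rx-J_ry\rangle}{\|x-y\|}+O(1/M)\Big).$$
The error term does not depend on $K$, and the assertion follows. ∎

## 3 Main results

**Theorem 3.1** *Assume* (H). *There is exactly one $d\in Y$ with $\inf G_d=0$. For every $x\in H$ and $n\ge1$,*
$$\|D(W^nx)-d\|^2+n\|W^{n+1}x-W^nx\|^2\le\frac{32m^2}{\theta^3}\inf_{y\in H}\Big\{G_d(y)+\frac{\|x-y\|^2}n\Big\}. \tag{3.1}$$
*In particular $D(W^nx)\to d$ in norm, whether or not $W$ has a fixed point. Moreover, $F(W)=\{y:G_d(y)=0\}$.*

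*Proof* Take any $d$ as in Lemma 2.5. Put
$$x_n=W^nx,\qquad E_n=E(x_n),\qquad a_n=\|x_{n+1}-x_n\|,\qquad\rho_n=\|D(x_{n+1})-D(x_n)\|.$$

First we bound the averages of $E_n$. Summing (2.6) gives, for every $y$,
$$\sum_{k=0}^nE_k\le\frac{\|x-y\|^2}{2\theta}+\frac{(n+1)G_d(y)}{\theta^2}. \tag{3.2}$$

Next we pass from the averages to the individual terms. By (2.7) and (2.8),
$$a_{n+1}^2\le a_n^2-\theta\rho_n^2,\qquad E_{n+1}+a_{n+1}^2\le E_n+2m\sqrt{E_{n+1}}\,\rho_n .$$
Put $V_n=nE_n+\frac13n^2a_n^2$. For $n\ge1$ we have $(2n+1)/3\le n$, so
$$\begin{aligned}
V_{n+1}-V_n&\le E_{n+1}+n\big(E_{n+1}-E_n+a_{n+1}^2\big)+\tfrac13n^2\big(a_{n+1}^2-a_n^2\big)\\
&\le E_{n+1}+2mn\sqrt{E_{n+1}}\,\rho_n-\tfrac\theta3n^2\rho_n^2\\
&\le\Big(1+\frac{3m^2}\theta\Big)E_{n+1}\le\frac{4m^2}\theta E_{n+1}.
\end{aligned}$$
Since $\sum_id_i=0$, inequality (2.5) gives $a_1^2\le4mE_1$, and hence $V_1\le4m^2E_1/\theta$. Therefore $V_n\le\frac{4m^2}\theta\sum_{k=1}^nE_k$. By (3.2),
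$$E_n+\frac n3a_n^2\le\frac{8m^2}{\theta^3}\Big(G_d(y)+\frac{\|x-y\|^2}n\Big).$$
With (2.5), this proves (3.1). Letting $n\to\infty$ and then $G_d(y)\to0$ shows that $E_n\to0$ and $D(x_n)\to d$. In particular, $d$ is unique.

Finally, if $G_d(y)=0$, then $y$ minimizes every $\psi_i$, so $Wy=y$. If $Wx=x$, then $E(x)=\lim E_n=0$. Hence $D(x)=d$ and $G_d(x)=E(x)=0$. ∎

**Theorem 3.2** *Assume* (H), *and let $d$ be as in Theorem 3.1. Let $C\subset H$ be nonempty, closed and convex with $W(C)\subset C$, and let $f:C\to C$ be a contraction with coefficient $\eta\in(0,1)$. Let $\alpha_n>0$ and $\beta_n,\gamma_n\ge0$ satisfy:*

(i) *$\alpha_n+\beta_n+\gamma_n=1$;*

(ii) *$\alpha_n\to0$ and $\liminf\gamma_n>0$;*

(iii) *$\alpha_{n+1}-\alpha_n=o(\alpha_n^2)$ and $\gamma_{n+1}-\gamma_n=o(\alpha_n)$.*

*Then for every $x_1\in C$, the sequence* (1.3) *satisfies $D(x_n)\to d$ in norm.*

For example, one may take $\alpha_n=1/(2\sqrt n)$ and $\gamma_n=1/2$.

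*Proof* By (iii), $\alpha_{n+1}/\alpha_n=1+o(\alpha_n)$ and $\alpha_{n+1}^{-1}-\alpha_n^{-1}\to0$. Hence $\sum\alpha_n=\infty$. Put $\varepsilon_n=(1-\eta)\alpha_n/2$.

First we show that $\|x_n\|=o(\alpha_n^{-1/2})$. Fix $y\in H$. There is a constant $M_y$ such that $\|f(x)-y\|^2\le\eta\|x-y\|^2+M_y$ on $C$. By convexity and (2.6), the numbers $t_n=\|x_n-y\|^2$ satisfy
$$t_{n+1}\le(1-2\varepsilon_n)t_n+\alpha_nM_y+\tfrac2\theta G_d(y).$$
For large $n$, it follows that
$$\alpha_{n+1}t_{n+1}\le(1-\varepsilon_n)\alpha_nt_n+\alpha_{n+1}\big(\alpha_nM_y+\tfrac2\theta G_d(y)\big).$$
Lemma 2.3 gives $\limsup\alpha_n\|x_n\|^2\le4G_d(y)/(\theta(1-\eta))$. The right side can be made arbitrarily small.

Next put $b_n=\|x_{n+1}-x_n\|$. Since $\|f(x_n)-x_n\|=o(\alpha_n^{-1/2})$, we have
$$\gamma_n\|Wx_n-x_n\|\le b_n+o(\alpha_n^{1/2}).$$
The mapping $W$ is nonexpansive by (2.7). Subtracting consecutive instances of (1.3) gives
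$$\begin{aligned}
b_{n+1}&\le(1-2\varepsilon_{n+1})b_n+|\alpha_{n+1}-\alpha_n|\,\|f(x_n)-x_n\|+|\gamma_{n+1}-\gamma_n|\,\|Wx_n-x_n\|\\
&\le\big(1-2\varepsilon_n+o(\alpha_n)\big)b_n+o(\alpha_n^{3/2}).
\end{aligned}$$
Lemma 2.3, applied to $b_n/\sqrt{\alpha_n}$, shows that $b_n=o(\alpha_n^{1/2})$. Hence $\|Wx_n-x_n\|=o(\alpha_n^{1/2})$.

Finally, (2.6) gives
$$2\theta E(x_n)\le2\|x_n-Wx_n\|\,\|x_n-y\|+\tfrac2\theta G_d(y)=o(1)+\tfrac2\theta G_d(y).$$
Thus $E(x_n)\to0$, and (2.5) completes the proof. ∎

The gradients in Theorem 3.1 cannot be replaced by general inverse-strongly accretive operators, even if each of them has a zero.

**Example 3.3** In the Euclidean plane, put $\omega(t)=2+\sin\log t$ and
$$A(0,3)=0,\qquad A(t,0)=-\big(1/t,\ \omega(t)\big)\quad(t\ge1).$$
For $s,t\ge1$, the number $(t-s)^2/(st)$ dominates both $(1/s-1/t)^2$ and $\log^2(t/s)$. Also $3\omega-1\ge(1+\omega^2)/2$ for $1\le\omega\le3$. Hence $A$ is $\frac12$-inverse-strongly accretive on its domain; equivalently, $I-A$ is nonexpansive. Kirszbraun's theorem extends $A$ to the plane with the same property.

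Let $T_1=I-\frac12A$, and let $T_2$ be the projection onto the horizontal axis. Then $W^n(1,0)=(t_n,0)$, where $t_{n+1}=t_n+1/(2t_n)$. We have $\log t_n\to\infty$ and $\log t_{n+1}-\log t_n\to0$. So the first step, $\frac12(1/t_n,\omega(t_n))$, does not converge.

We now pass to Banach spaces.

**Theorem 3.4** *Let $X$ be 2-uniformly smooth and 2-uniformly convex, let $C_1,\dots,C_m$ be retracts, and let $T_i=Q_i$. There is a constant $K$, depending only on $X$ and $m$, such that*
$$\|D(W^nx)\|^2\le K\Big(\sum_{i=1}^m\|c_i-c_{i-1}\|^2+\frac{\|x-c_m\|^2}n\Big) \tag{3.3}$$
*for all $x\in X$, $n\ge1$ and $c_i\in C_i$, where $c_0=c_m$. If the sets $C_i$ are affine, then $D(W^nx)$ converges in norm.*

*Proof* The value of $K$ may change from line to line. Put $g=(c_i-c_{i-1})_i$, so that $\sum_ig_i=0$. For the sweep $(u_i)$ from $x$, put $w_i=u_i-c_i$. By (1.1), $\langle u_i-u_{i-1},Jw_i\rangle\le0$. Summing and using (2.3) and (2.4), we get
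$$\begin{aligned}
0&\ge2\sum_i\langle w_i-w_{i-1},Jw_i\rangle+2\sum_i\langle g_i,Jw_i-Jw_0\rangle\\
&\ge\|w_m\|^2-\|w_0\|^2+\kappa\|D(x)-g\|^2-2\Lambda m\|g\|\,\|D(x)-g\|.
\end{aligned}$$
Hence $\frac\kappa4\|D(x)\|^2\le\|x-c_m\|^2-\|Wx-c_m\|^2+K\|g\|^2$. With $D_n=D(W^nx)$, this gives
$$\sum_{k=1}^n\|D_k\|^2\le K\big(\|x-c_m\|^2+n\|g\|^2\big). \tag{3.4}$$

Define $a_n$ and $\rho_n$ as in the proof of Theorem 3.1. Let $(u_i)$ and $(u_i')$ be the sweeps from $W^nx$ and $W^{n+1}x$, and put $v_i=u_i'-u_i$. By (1.1),
$$\langle u_i'-u_{i-1}',Jv_i\rangle\le0\le\langle u_i-u_{i-1},Jv_i\rangle .$$
Thus $\langle v_i-v_{i-1},Jv_i\rangle\le0$, and (2.4) gives $a_{n+1}^2\le a_n^2-\kappa\rho_n^2$. Since $v_m=\sum_i(u_i'-u_{i-1}')$, we also have
$$a_{n+1}^2=\|v_m\|^2\le\sum_i\langle u_i'-u_{i-1}',Jv_m-Jv_i\rangle\le\Lambda m\|D_{n+1}\|\rho_n .$$
Put $V_n=n^2a_n^2+\frac\kappa2\sum_{k<n}k^2\rho_k^2$. Then $V_1\le m\|D_1\|^2$ and, for $n\ge1$,
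$$V_{n+1}-V_n\le3n\Lambda m\|D_{n+1}\|\rho_n-\tfrac\kappa2n^2\rho_n^2\le K\|D_{n+1}\|^2 .$$
So $V_n\le K\sum_{k=1}^n\|D_k\|^2$. In particular $a_n\to0$, by (3.4). Apply the Cauchy–Schwarz inequality to
$$nD_n=\sum_{k=1}^nD_k+\sum_{k=1}^{n-1}k(D_{k+1}-D_k).$$
This gives $n\|D_n\|^2\le K\sum_{k=1}^n\|D_k\|^2$, and (3.3) follows from (3.4).

Now let the $C_i$ be affine, and let $P_i$ be the linear part of $Q_i$. The bounded sequence $(D_n)$ has a weak cluster point $d$. The $i$th component of $D_n$ lies in $\ker P_i$, and $a_n\to0$. Hence $P_id_i=0$ and $\sum_id_i=0$.

Put $s_i=d_1+\dots+d_i$ and $C_i'=C_i-s_i$. Since $Q_i(u+d_i)=Q_iu$, the sweeps for the sets $C_i'$ are $(u_i-s_i)$. So these sets have the same composition $W$, and their steps are $D_n-d$.

The convex set $\{(c_i-c_{i-1})_i:c_i\in C_i',\ c_0=c_m\}$ contains a point within distance $a_n$ of $D_n-d$. Thus $0$ lies in its weak closure, and hence in its norm closure. Applying (3.3) to the sets $C_i'$ gives $D_n-d\to0$. ∎

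**Theorem 3.5** *For a smooth and strictly convex Banach space $X$, the following are equivalent.*

(i) *$X$ is 2-uniformly smooth and 2-uniformly convex.*

(ii) *For every finite family of retracts of $\ell_2(X)$, the steps of the cyclic retractions are bounded.*

(iii) *For every finite family of affine retracts of $\ell_2(X)$, the steps converge in norm.*

*Proof* The inequalities (2.3) pass from $X$ to $\ell_2(X)$. So (i) implies (ii) and (iii) by Theorem 3.4.

Suppose that (i) fails, and put $V=X\oplus_2\mathbb R$. We claim that $R_2$ is unbounded on $V$. Assume instead that $R_2\le K$. For distinct $x,y\in X$, put $\rho=\langle x-y,Jx-Jy\rangle>0$. Evaluating $R_2$ at $(x,\sqrt\rho)$ and $(y,0)$ gives
$$\big(\|x-y\|^2+\rho\big)\big(\|Jx-Jy\|^2+\rho\big)\le4K^2\rho^2 .$$
Hence $\|x-y\|^2\le4K^2\rho$ and
$$\|Jx-Jy\|^2\le4K^2\rho\le4K^2\|x-y\|\,\|Jx-Jy\|.$$
This is (2.3), a contradiction.

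By Lemma 2.8, there are lines $\mathbb Ra_k$ and $g_k+\mathbb Rb_k$ in $Z=V\oplus_2\mathbb R$ such that $\|g_k\|\le2^{-k}$ and the limiting step has norm greater than $k$. Their products over $k$ define two affine retracts of $\ell_2(Z)$, and the retractions act coordinatewise. Hence $\liminf_n\|D(W^nx)\|\ge k$ for every $k$.

The space $\ell_2(Z)$ is isometric to the range of a contractive projection on $\ell_2(X)$. The two sets are therefore retracts of $\ell_2(X)$, and both (ii) and (iii) fail. ∎

**Theorem 3.6** *Let $1<p<\infty$, $p\ne2$. Every infinite-dimensional $L_p$ space contains two affine retracts $C_1,C_2$ such that $\operatorname{dist}(C_1,C_2)=0$ and $\|D(W^nx)\|\to\infty$ for every $x$, where $T_i=Q_i$.*

*Proof* Such a space contains a contractively complemented isometric copy of $\ell_p=\ell_p(\ell_p^4)$, so we work there. It suffices to treat the starting point $0$, because changing it to $x$ changes each step by at most $2\|x\|$.

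In $V=\ell_p^2$, take $\xi_t=(1+t^{p/2},t)$ and $\xi_0=(1,0)$. As $t\to0^+$,
$$J_p\xi_t-J_p\xi_0=\big((p-1+o(1))t^{p/2},\ t^{p-1}\big).$$
The denominator of $R_p(\xi_t,\xi_0)$ is $(p+o(1))t^p$. The numerator is at least $c\,t^{p/2}\max\{t,t^{p-1}\}$ for some $c>0$. So $R_p(\xi_t,\xi_0)\to\infty$.

By Lemma 2.8, there are $t_k,M_k>0$ and vectors
$$a_k=(1+t_k^{p/2},t_k,M_k),\qquad b_k=(1,0,M_k),\qquad g_k\in\ell_p^3,\quad\|g_k\|\le2^{-k},$$
for which the limiting step has norm greater than $k$. Choose $N_1<N_2<\cdots$ so that, starting at $0$, the second step for $\mathbb Ra_k$ and $g_k+\mathbb Rb_k$ has norm greater than $k$ for all $n\ge N_k$.

In $\ell_p^4$, with unit vectors $e_j$, put
$$U_k=\operatorname{span}\{a_k,e_4\},\qquad U_k'=\operatorname{span}\{b_k,e_4+\varepsilon_ke_2\}.$$
Each subspace is spanned by two vectors with disjoint supports. The sum of the two corresponding rank-one projections is a contractive projection onto it, and depends continuously on $\varepsilon_k$.

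For $\varepsilon_k=0$, the iteration for $U_k$ and $g_k+U_k'$ from $0$ is that of the two lines. We can therefore fix $\varepsilon_k>0$ so small that the second step still has norm greater than $k$ for $N_k\le n\le N_{k+1}$.

Let $C_1$ and $C_2$ be the products in $\ell_p(\ell_p^4)$ of the sets $U_k$ and $g_k+U_k'$, respectively. Then $\|D(W^n0)\|\to\infty$. On the other hand $U_k+U_k'=\mathbb R^4$, so $U_k$ meets $g_k+U_k'$ for every $k$. Hence $\operatorname{dist}(C_1,C_2)^p\le\sum_{k>N}\|g_k\|^p$ for every $N$. ∎

In the solvable case, strict convexity is enough.

**Theorem 3.7** *Let $X$ be $q$-uniformly smooth and strictly convex. Let each $A_i$ be $\nu_i$-inverse-strongly accretive, with $0<\lambda_i<(q\nu_i/K_q)^{1/(q-1)}$. Suppose that $(z_i)$ solves* (1.2), *and put $a_i=A_iz_{i-1}$. Then the solutions of* (1.2) *are exactly the tuples $(z_i+w)_i$ for which*
$$z_i+w\in C_i,\quad A_i(z_{i-1}+w)=a_i\quad(1\le i\le m),\qquad\Big\langle\sum_i\lambda_ia_i,Jw\Big\rangle=0. \tag{3.5}$$
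*In particular, if all $A_i=0$, then* (1.4) *holds with $s_i=z_i-z_m$. This last assertion fails in every smooth space that is not strictly convex.*

*Proof* Put $e_i=z_{i-1}-\lambda_ia_i-z_i$. Then $Q_i(z_i+e_i)=z_i$ and $\sum_ie_i=-\sum_i\lambda_ia_i$.

Let $(z_i+w_i)$ be another solution. By Lemma 2.4(b), $\|w_i\|\le\|w_{i-1}\|$ for every $i$. Since $w_0=w_m$, equality holds throughout, and therefore $A_i(z_{i-1}+w_{i-1})=a_i$. Testing each solution against the other gives
$$\langle w_i-w_{i-1},Jw_i\rangle\le\langle e_i,Jw_i\rangle\le0 .$$
By (2.1), all the $w_i$ equal one vector $w$. Then $\langle e_i,Jw\rangle=0$, and (3.5) follows.

Conversely, assume (3.5). The numbers $\langle e_i,Jw\rangle$ are nonpositive by (1.1), and their sum is zero. So they all vanish. Lemma 2.7 gives $Q_i(z_i+w+e_i)=z_i+w$, which is (1.2) for $(z_i+w)$.

If $X$ is smooth but not strictly convex, there are distinct unit vectors $a,b$ with $Ja=Jb$. For $C_1=\mathbb Ra$ and $C_2=\mathbb Rb$, every pair $(ta,tb)$ is a cycle. Thus $F(W)=\mathbb Rb$, whereas (1.4) for the cycle $(0,0)$ would give $\{0\}$. ∎

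**Remark 3.8** These results relate to earlier work as follows.

(i) Theorem 3.2 needs no solvability assumption, unlike [2–4]. In return it requires a Hilbert space, hypothesis (H) and condition (iii), and it concerns the steps rather than the iterates.

(ii) The construction of $d$ goes back to [6–8]. What is new in Theorem 3.1 is the convergence and the estimate (3.1). The weighted energy $V_n$ is modeled on the smoothing estimates for parabolic variational inequalities [20]. Related bounds for individual iterates are known for subspaces [21] and for incremental methods with small step sizes [22].

(iii) For $m=1$ and a gradient operator in $H$, formula (3.5) is Mangasarian's description [23] of the solution set of a convex program.

(iv) The spaces in Theorem 3.5(i) are isomorphic to Hilbert spaces, by Kwapień's theorem [24], but need not be isometric to them. In the non-Hilbert ones, we leave open whether the bounded steps always converge for non-affine retracts.

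## 4 Applications

(I) *Application to the method of cyclic projections.*

**Theorem 4.1** *Let $C_1,\dots,C_m$ be nonempty closed convex subsets of $H$, and let $T_i=P_{C_i}$. For every $x\in H$, the steps $D(W^nx)$ converge in norm to the unique $d\in H^m$ such that, with $s_i=d_1+\dots+d_i$,*
$$s_m=0,\qquad\inf_{y\in H}\sum_i\operatorname{dist}(y+s_i,C_i)=0,\qquad\sum_i\inf_{c\in C_i}\langle d_i,c\rangle\ge\tfrac12\|d\|^2. \tag{4.1}$$
*In particular, the steps tend to zero if and only if $\inf_y\sum_i\operatorname{dist}(y,C_i)=0$.*

Up to notation, (4.1) is the description of the difference vectors in [6].

*Proof* Hypothesis (H) holds for $\phi_i=\frac12\operatorname{dist}(\cdot,C_i)^2$ and $L=1$. For any $d\in Y$,
$$\phi_i^*(-d_i)=\tfrac12\|d_i\|^2-\inf_{c\in C_i}\langle d_i,c\rangle,\qquad\sum_i\langle d_i,s_{i-1}\rangle=-\tfrac12\|d\|^2 .$$
Consequently
$$G_d(y)=\tfrac12\sum_i\operatorname{dist}(y+s_{i-1},C_i)^2-\sum_i\inf_{c\in C_i}\langle d_i,c\rangle. \tag{4.2}$$

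Let $d$ be the limit in Theorem 3.1. Taking $y=W^nx$ gives the second condition in (4.1). If $G_d(y_k)\to0$, then $\nabla\psi_i(y_k)\to0$ by Lemma 2.1, so
$$\operatorname{dist}(y_k+s_{i-1},C_i)=\|\nabla\phi_i(y_k+s_{i-1})\|\to\|d_i\|.$$
By (4.2), the third condition holds with equality.

Conversely, let $d$ satisfy (4.1). Since
$$\operatorname{dist}(y+s_{i-1},C_i)\le\|d_i\|+\operatorname{dist}(y+s_i,C_i),$$
formula (4.2) gives $\inf G_d=0$. Uniqueness now follows from Theorem 3.1. ∎

(II) *Application to a system of two variational inequalities.*

**Theorem 4.2** *Let $C\subset H$ be nonempty, closed and convex. Let $h_1,h_2:H\to\mathbb R$ be convex, differentiable and bounded below. Suppose that $A_i=\nabla h_i$ is $\nu_i$-inverse-strongly accretive with $q=2$, and that $0<\lambda_i<2\nu_i$. Let $f$ be a contraction of $C$, let the parameters satisfy* (i)–(iii) *of Theorem 3.2, and for $x_1\in C$ put*
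$$\begin{cases}y_n=P_C(x_n-\lambda_1A_1x_n),\\ z_n=P_C(y_n-\lambda_2A_2y_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nz_n.\end{cases}$$
*Then $z_n-x_n\to0$, and the sequences $y_n-x_n$, $A_1x_n$ and $A_2y_n$ converge in norm. Their limits do not depend on $x_1$, $f$, $\alpha_n$, $\beta_n$ or $\gamma_n$.*

*If the system* (1.2) *with $C_1=C_2=C$ has a solution $(y^*,x^*)$, these limits are $y^*-x^*$, $A_1x^*$ and $A_2y^*$. Otherwise $\|x_n\|\to\infty$.*

*Proof* Apply Theorem 3.2 to the four functions
$$\lambda_1h_1,\qquad\tfrac12\operatorname{dist}(\cdot,C)^2,\qquad\lambda_2h_2,\qquad\tfrac12\operatorname{dist}(\cdot,C)^2 .$$
They satisfy (H) with $L=\max\{1,\lambda_1/\nu_1,\lambda_2/\nu_2\}$. This gives the convergence assertions. If $(y^*,x^*)$ is a solution, then $Wx^*=x^*$, so $D(x^*)=d$ by Theorem 3.1. If $(x_n)$ has a bounded subsequence, then any weak cluster point of that subsequence is fixed by $W$, by the demiclosedness principle [15]. The system is then solvable. ∎

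## References

1. Bruck, RE: Nonexpansive projections on subsets of Banach spaces. Pac. J. Math. **47**, 341-355 (1973)
2. Ceng, LC, Wang, C, Yao, JC: Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. Math. Methods Oper. Res. **67**, 375-390 (2008)
3. Yao, Y, Noor, MA, Noor, KI, Liou, YC, Yaqoob, H: Modified extragradient methods for a system of variational inequalities in Banach spaces. Acta Appl. Math. **110**, 1211-1224 (2010)
4. Cai, G: Viscosity iterative algorithm for variational inequality problems and fixed point problems in a real $q$-uniformly smooth Banach space. Fixed Point Theory Appl. (2015)
5. Bauschke, HH, Borwein, JM, Lewis, AS: The method of cyclic projections for closed convex sets in Hilbert space. Contemp. Math. **204**, 1-38 (1997)
6. Alwadani, S, Bauschke, HH, Revalski, JP, Wang, X: The difference vectors for convex sets and a resolution of the geometry conjecture. arXiv:2012.04784 (2020)
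7. Alwadani, S, Bauschke, HH, Wang, X: Attouch–Théra duality, generalized cycles, and gap vectors. SIAM J. Optim. **31** (2021)
8. Simons, S: $m$th roots of the identity operator and the geometry conjecture. Proc. Am. Math. Soc. **150** (2022)
9. Bauschke, HH, Borwein, JM: Dykstra's alternating projection algorithm for two sets. J. Approx. Theory **79**, 418-443 (1994)
10. Bauschke, HH, Combettes, PL, Reich, S: The asymptotic behavior of the composition of two resolvents. Nonlinear Anal. **60**, 283-301 (2005)
11. Bauschke, HH: The composition of projections onto closed convex sets in Hilbert space is asymptotically regular. Proc. Am. Math. Soc. **131**, 141-146 (2003)
12. Kohlenbach, U: A polynomial rate of asymptotic regularity for compositions of projections in Hilbert space. Found. Comput. Math. **19**, 83-99 (2019)
13. Bauschke, HH, Moursi, WM: On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings. arXiv:1809.01196 (2018)
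14. Sipoş, A: Quantitative inconsistent feasibility for averaged mappings. arXiv:2001.01513 (2020)
15. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
16. Glowinski, R: Numerical Methods for Nonlinear Variational Problems. Springer, New York (1984)
17. Xu, HK: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279-291 (2004)
18. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127-1138 (1991)
19. Kovalev, LV: Quasiconformal geometry of monotone mappings. J. Lond. Math. Soc. **75**, 391-408 (2007)
20. Brezis, H: Problèmes unilatéraux. J. Math. Pures Appl. **51**, 1-168 (1972)
21. Reich, S, Zalas, R: Polynomial estimates for the method of cyclic projections in Hilbert spaces. Numer. Algorithms **94** (2023)
22. Cai, X, Diakonikolas, J: Last iterate convergence of incremental methods and applications in continual learning. Preprint (2024)
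23. Mangasarian, OL: A simple characterization of solution sets of convex programs. Oper. Res. Lett. **7**, 21-26 (1988)
24. Kwapień, S: Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. Stud. Math. **44**, 583-595 (1972)
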